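# Finding the Parties in Party-Aligned Single-Peaked Elections

Claude

*Autonomous unpublished manuscript*

**Abstract.** Party-aligned single-peakedness asks that voters agree on a left-to-right order of the parties, but not on the order inside each party. The notion presupposes that the parties are known. We ask what can be done when they are not. Given complete strict rankings, we find in polynomial time a partition of the candidates into the largest number of parties for which the profile is party-aligned single-peaked. The same algorithm finds the fewest mergers that make a given party system aligned. Earlier algorithms of this kind require every voter to rank each group of candidates consecutively. We also show that two nearby problems are NP-hard: minimising the size of the largest party, and maximising the number of parties when some candidates must lie to the left, and some to the right, of a given candidate's party.

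## 1 Introduction

Suppose that a historian finds the ranked ballots of an old town council election. The candidates ran without labels, but she suspects that they formed camps along a political spectrum. The voters, she thinks, knew how the camps were ordered, though each had a private view of who stood where within a camp. How detailed a party system is consistent with the ballots, and can she compute it?

Her hypothesis is the *party-aligned single-peakedness* of Faliszewski et al. (2025), who showed how to test it for a given partition into parties. They also observed that every partition into two parties passes the test. At the other extreme, the partition into singletons passes exactly when the profile is single-peaked. The largest possible number of parties therefore measures how much of a common axis the voters share.

**Our Contribution.** We show how to compute this number. Consider the votes

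$$v_1: b_1\succ a\succ b_2\succ c\succ d;\qquad v_2: b_2\succ a\succ b_1\succ c\succ d;\qquad v_3: b_2\succ c\succ b_1\succ d\succ a.$$

They are not single-peaked, since each of $a,b_1,b_2$ is ranked last among these three by some voter. They are party-aligned single-peaked for the four parties $\{a\},\{b_1,b_2\},\{c\},\{d\}$, in this order. Yet no set of two, three or four candidates is consecutive in all votes, so methods that collapse such sets see no structure here.

Our results, all for complete strict rankings, are as follows.

1. A partition into the largest number of parties can be found in polynomial time, even if prescribed groups of candidates must stay together (Theorem 1). In particular, if a party system fails the test, we can repair it with the fewest mergers.
2. It is NP-complete to decide whether there is a suitable partition whose parties have at most a given size (Theorem 3).
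3. It is NP-complete to decide whether a given number of parties can be reached if, for some candidates, we prescribe on which side of a given candidate's party they lie (Theorem 4).

Results marked with ⋆ are proved in the appendix.

**Related Literature.** The closest work concerns *clone sets*, which are sets of candidates that every voter ranks consecutively. Elkind, Faliszewski and Slinko (2012) find, in polynomial time, a partition into the most clone sets whose collapse yields a single-peaked profile. Cornaz, Galand and Spanjaard (2012, 2013) minimise the size of the largest clone set instead, and compute this *single-peaked width* in polynomial time. Every partition allowed in these papers is also allowed here. However, a profile has only quadratically many clone sets, whereas every nonempty set of candidates can be a party. Dropping consecutiveness turns out to keep the first objective tractable and to make the second one hard.

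Theorem 1 extends the polynomial-time recognition of single-peaked profiles (Bartholdi and Trick, 1986; Escoffier, Lang and Öztürk, 2008) and of party-aligned ones (Faliszewski et al., 2025). Erdélyi, Lackner and Pfandler (2017) compare other distances to single-peakedness, and Duchin and Tapp (2026) infer slates of candidates by metric clustering. Work on nomination games, such as that of Cechlárová et al. (2026), takes the parties as given.

Our main step amounts to two-colouring a cocomparability graph so as to maximise the number of monochromatic components. In general graphs, it is NP-complete even to decide whether both colour classes can be made disconnected: this is the $2K_2$-partition problem in the complement (Martin and Paulusma, 2015).

## 2 Preliminaries

### 2.1 Alignments

Let $C$ be a set of candidates and $V\neq\emptyset$ a set of voters, each with a strict linear order $\succ_v$ on $C$. For sets, $A\succ_v B$ means that $v$ prefers every member of $A$ to every member of $B$. A vote is *single-peaked* on an ordering of $C$ if it ranks no candidate below both a candidate to its left and a candidate to its right.

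An ordered partition $(P_1,\dots,P_k)$ of $C$ into nonempty *parties* is an *alignment* if every vote is single-peaked on some ordering that lists $P_1$ first, then $P_2$, and so on. The ordering may depend on the voter. This is party-aligned single-peakedness with party axis $P_1,\dots,P_k$. We use the following local form of Lemma 1 of Faliszewski et al. (2025).

**Lemma 1 (⋆).** *An ordered partition $(P_1,\dots,P_k)$ is an alignment if and only if, for every voter $v$ and every $1<j<k$,*

$$P_j\succ_v P_{j-1}\quad\text{or}\quad P_j\succ_v P_{j+1}.\tag{1}$$

*In that case, $P_j\not\succ_v P_{j-1}$ implies $P_j\succ_v\dots\succ_v P_k$, and $P_j\not\succ_v P_{j+1}$ implies $P_j\succ_v\dots\succ_v P_1$.*

### 2.2 Double Chains

Let $(X,<)$ be a finite poset. We write $A<B$ if $a<b$ for all $a\in A$ and $b\in B$, which is vacuous if either set is empty. Let $\mathrm{ub}(A)=\{x: A<x\}$. A *down-set* is a downward closed set, and an *up-set* is an upward closed one.

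The components of the incomparability graph of $X$ are its *summands*. It is a standard fact that they are linearly ordered by $<$. The poset is *indecomposable* if it has only one summand.

**Definition 1.** A *double chain* of $X$ is a partition of $X$ into nonempty *blocks*, each coloured $0$ or $1$, such that the blocks of each colour are linearly ordered by $<$. Its *size* is its number of blocks. A *top* (*bottom*) block is the highest (lowest) block of its colour.

We denote the blocks of colour $0$ by $L_1<\dots<L_p$ and those of colour $1$ by $R_1<\dots<R_q$. Elements have the colour of their block.

Summands can be treated separately. Splitting blocks along the summands preserves all colours and does not decrease the size, and double chains of the summands together form a double chain of $X$.

## 3 Finding a Largest Alignment

> **MAXIMUM ALIGNMENT**
>
> **Input:** A profile over $C$ and a partition of $C$ into *factions*.
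>
> **Task:** Find an alignment with as many parties as possible in which every party is a union of factions.

With singleton factions, this is the historian's problem. If the factions are existing parties, it asks for the fewest pairwise mergers.

**Theorem 1.** *MAXIMUM ALIGNMENT can be solved in polynomial time.*

We derive this from the following result, which is proved in Section 4.

**Theorem 2.** *Given a poset $X$, we can do each of the following in polynomial time.*

*(a) Find a largest double chain of $X$.*

*(b) Given nonempty up-sets $Q_0,Q_1,\dots,Q_\ell$ with $\ell\ge1$, find a largest double chain in which every $Q_i$ is monochromatic, $Q_0$ has colour $0$ and $Q_1$ has colour $1$, or report that none exists.*

Order the factions by letting $A<B$ if $B\succ_v A$ for every voter $v$. We identify a set of factions with its union. By Lemma 1, every double chain of this poset gives an alignment $(L_1,\dots,L_p,R_q,\dots,R_1)$. It remains to handle alignments of other forms.

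**Locating the Core.** Let $(P_1,\dots,P_k)$ be an optimal alignment. Let $s$ be the largest index with $P_1<\dots<P_s$, and let $t\geq 0$ be the smallest index with $P_{t+1}>\dots>P_k$. If $t\le s$, the alignment comes from a double chain, and Theorem 2(a) finds one that is equally good.

Suppose that $s<t$. Call $(K_1,\dots,K_c)=(P_{s+1},\dots,P_t)$ the *core*, and let $K$ be its union. There are voters $u$ and $w$ with $P_{s+1}\not\succ_u P_s$ and $P_t\not\succ_w P_{t+1}$. By Lemma 1,

$$P_{s+1}\succ_u\dots\succ_u P_k\qquad\text{and}\qquad P_t\succ_w\dots\succ_w P_1.\tag{2}$$

The shortest prefix of $u$'s vote that contains $K$ thus avoids the parties to the right of the core. The corresponding prefix of $w$'s vote avoids those to the left. Hence $K$ is the intersection of these two prefixes. Moreover, $K_1,\dots,K_c$ are consecutive intervals of $u$'s ranking of $K$.

**Attaching the Remaining Factions.** Let $X$ be the poset of factions outside $K$. Let $T_v(K_j)$ be the set of factions in $X$ with a member whom $v$ prefers to some member of $K_j$. This is an up-set.

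Take a double chain of $X$ that uses both colours, and consider the sequence

$$(L_1,\dots,L_p,K_1,\dots,K_c,R_q,\dots,R_1).\tag{3}$$

Condition (1) can fail only at $K_1$ or $K_c$. We have $K_1\succ_v L_p$ exactly when $T_v(K_1)$ has no element of colour $0$, and $K_c\succ_v R_q$ exactly when $T_v(K_c)$ has no element of colour $1$. This gives two cases.

- If $c\ge2$, then (3) is an alignment if and only if $Q_0$ has colour $0$ and $Q_1$ has colour $1$, where
$$Q_0=\bigcup\{T_v(K_c):K_c\not\succ_v K_{c-1}\},\qquad Q_1=\bigcup\{T_v(K_1):K_1\not\succ_v K_2\}.$$
- If $c=1$, then (3) is an alignment if and only if every $T_v(K_1)$ is monochromatic. Here we put $Q_0=T_u(K_1)$ and $Q_1=T_w(K_1)$, and let $Q_2,\dots,Q_\ell$ be the other nonempty sets $T_v(K_1)$.

By the choice of $u,w$ and by (2), the set $T_u(K_c)$ meets $P_s$ and the set $T_w(K_1)$ meets $P_{t+1}$. In both cases, these sets are contained in $Q_0$ and $Q_1$, respectively. So $Q_0$ and $Q_1$ are nonempty, and the parties outside the core form a feasible solution for Theorem 2(b). Conversely, every feasible solution makes (3) an alignment.

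**Algorithm.** We try all voters $u,w$ and all pairs of prefixes of their votes whose intersection $K$ is a nonempty union of factions. For each choice, we try the core $(K)$, as well as all choices of the first two and the last two intervals of a longer core. Some of these four intervals may coincide.

The constraints on $X$ do not depend on the other intervals. We may therefore take any longest division of $u$'s ranking of $K$ into intervals that begins and ends as chosen, splits no faction, and satisfies (1) at its inner intervals. This is a longest-path problem in an acyclic digraph whose nodes are pairs of adjacent intervals.

If such a division exists and $Q_0,Q_1\ne\emptyset$, we apply Theorem 2(b) and, if it succeeds, form (3). We return the largest alignment found, including the one given by Theorem 2(a).

**Running Time.** There are $O(|V|^2|C|^6)$ choices, and each takes polynomial time. This proves Theorem 1, given Theorem 2.

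## 4 Finding a Largest Double Chain

We cut double chains into *layered* pieces and show how to optimise a single piece. We then show that polynomially many interfaces between pieces suffice. In Sections 4.1–4.3, $X$ is indecomposable and has $m\ge2$ elements.

### 4.1 Layered Double Chains

A *cut* is a nonempty set of the form $\{y:y<z\text{ or }y<z'\}$ with $z,z'\in X$. There are at most $m^2$ cuts, and each is a down-set different from $X$.

A *layering* is a possibly empty sequence $\mathbf D=(D_1\subsetneq\dots\subsetneq D_r)$ of cuts. With $D_0=\emptyset$ and $D_{r+1}=X$, its *layers* are $Y_i=D_{i+1}\setminus D_i$ for $0\le i\le r$. We write $\mathbf D[s,t]$ for $(D_s,\dots,D_t)$, which is empty if $s>t$.

The graph $H(\mathbf D)$ on $X$ joins incomparable elements of different layers. A pair *crosses* a cut if exactly one of its elements lies in the cut. An edge is *long* if it crosses at least two cuts of $\mathbf D$.

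Given a proper $2$-colouring of $H(\mathbf D)$, the nonempty colour classes of the layers form a double chain, which we call *layered*. *Flipping* a component, that is, exchanging its two colours, keeps the colouring proper. The *phase* of $x\in Y_i$ is its colour plus $i$, modulo $2$. Thus each layer contributes one block for each phase present in it.

A component of $H(\mathbf D)$ is *plain* if it has no long edge. A plain component has constant phase and meets an interval of layers. A component is *spanning* if it meets both $Y_0$ and $Y_r$.

We call $\mathbf D$ *wide* if it is empty or has at least three spanning components. As $m\ge2$, every wide layering has at least two spanning components. Although there can be exponentially many layerings, few are wide.

**Lemma 2.** *A wide layering has no long edges. All wide layerings can be listed in polynomial time.*

*Proof.* We may assume $r\geq1$. Suppose that an edge $xz$ passes over a layer $Y_b$, with $x$ in a lower layer and $z$ in a higher one. Every $y\in Y_b$ is adjacent to $x$ or $z$, since otherwise $x<y<z$. (This is the familiar umbrella property of cocomparability graphs.) So the component of $xz$ contains $Y_b$. Every spanning component meets $Y_b$ or has an edge passing over it. Hence there is at most one spanning component, a contradiction.

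Now choose $a_1,a_2,a_3\in Y_0$ in distinct spanning components. We show that these elements and $D_1,\dots,D_i$ determine $D_{i+1}$, for $1\le i<r$. Let $K_c$ consist of the elements outside $D_i$ in the component of $a_c$ in $H(\mathbf D[1,i])$. As no edge is long, $K_c\subseteq Y_i$. We claim that

$$X\setminus D_{i+1}=\{y: K_c<y\text{ for at least two }c\in\{1,2,3\}\}.\tag{4}$$

If $y\notin D_{i+1}$ and $K_c\not<y$, then $y$ is adjacent in $H(\mathbf D)$ to an element of $K_c$. So $y$ lies in the component of $a_c$, which is possible for at most one $c$.

For the converse, follow a path from $a_c$ to $Y_r$. It first leaves $D_{i+1}$ along an edge $x_cz_c$ with $x_c\in K_c$. If $y\in D_{i+1}$ and $K_c<y$, then $y$ is adjacent to $z_c$, since otherwise $x_c<y<z_c$. Again this is possible for at most one $c$, which proves (4).

It therefore suffices to try all choices of $D_1,a_1,a_2,a_3,r$, apply (4) repeatedly, and check the result. ∎

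Call a layering *short* if it consists of the cuts of two wide layerings and at most two further cuts. Short layerings can also be listed in polynomial time. The next lemma uses them to describe an optimal colouring near each cut of an arbitrary layering.

**Lemma 3 (⋆).** *Given cuts $D\subseteq D'$ and a partial $2$-colouring $\pi$ of $X$, we can find in polynomial time a largest layered double chain that has first cut $D$, has last cut $D'$ and agrees with $\pi$, or report that none exists.*

For $U,U'\subseteq X$, a *link from $U$ to $U'$* is a layered double chain of size at least two with blocks $N\subseteq Y_0$ and $M\subseteq Y_r$, possibly equal, such that

$$X\setminus N\subseteq U\qquad\text{and}\qquad X\setminus M<U'.$$

Equivalently, $F=X\setminus U$ is a monochromatic subset of $Y_0$, and $F'=\{x:x\not<U'\}$ is a monochromatic subset of $Y_r$.

A largest link can be found in polynomial time. For $r\ge1$, apply Lemma 3 to all cuts $D\subseteq D'$ with $F\subseteq D$ and $F'\cap D'=\emptyset$, trying both colours for each of $F$ and $F'$. For $r=0$, we only need to divide $X$ into two nonempty parts without splitting $F$ or $F'$.

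### 4.2 Gluing

**Lemma 4.** *Let $f$ be a double chain of $X$ with a top block $M$, and let $g$ be one with a bottom block $N$, such that $X\setminus M<X\setminus N$. Exchange the colours in $f$, if necessary, so that $M$ and $N$ have the same colour. Then $M\cap N$, the blocks of $f$ other than $M$, and the blocks of $g$ other than $N$ form a double chain $f*g$ of size $|f|+|g|-1$.*

*If $|g|\ge2$ and $g$ has a top block $M'$ with $X\setminus M'<U'$, then $f*g$ has a top block with the same property.*

*Proof.* Put $A=X\setminus M$ and $B=X\setminus N$. These sets are disjoint because $A<B$. The remainder $M\cap N$ is nonempty: this is clear if $A$ or $B$ is empty, and follows from indecomposability otherwise. Blocks in $A$ lie below blocks in $B$, and $M\cap N$ inherits the required comparisons from $M$ and $N$.

If $M'\ne N$, then $M'$ is a top block of $f*g$. Otherwise $M\cap N$ is a top block. Its complement $A\cup B$ lies below $U'$, since $A<B<U'$ and $B\neq\emptyset$. ∎

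Every double chain of size at least two arises in this way with $g$ layered. Given blocks $L_1,\dots,L_p$ and $R_1,\dots,R_q$, call a pair $(i,j)$ *crossed* if $1\le i<p$, $1\le j<q$, $L_i\not<R_{j+1}$ and $R_j\not<L_{i+1}$.

**Lemma 5 (⋆).** *Every double chain $h$ of size at least two equals $f*g$, where $g$ is layered, $|g|\ge2$, and the glued block $N$ of $g$ lies in $Y_0$. Moreover:*

*(a) for every top block $M$ of $h$, some block $M_g\subsetneq Y_r$ of $g$ satisfies $\mathrm{ub}(X\setminus M_g)=\mathrm{ub}(X\setminus M)$;*

*(b) if $(p-1,q-1)$ is crossed in $h$, then $r\ge1$ and $Y_r=L_p\cup R_q$.*

### 4.3 Keeping Few Interfaces

Whether $g$ can be glued to $f$ along $M$ depends on $f$ only through the set $\mathrm{ub}(X\setminus M)$, and a larger set is better. This motivates the following definition. A *$k$-list* is a family $\mathcal L$ of subsets of $X$ such that

- (α) each $U\in\mathcal L$ is stored with a *witness*, which is a double chain of size at least $k$ with a top block $M$ satisfying $X\setminus M<U$; and
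- (β) for every double chain of size $k$ and each of its top blocks $M$, some member of $\mathcal L$ contains $\mathrm{ub}(X\setminus M)$.

Clearly $\mathcal L_1=\{X\}$ is a $1$-list. Suppose that we have a $j$-list $\mathcal L_j$ for every $j<k$. A *proposal* is a set $\mathrm{ub}(D_r\cup S)$ obtained from a layering $\mathbf D=(D_1,\dots,D_r)$ in one of two ways.

- **Type I.** The layering is short and $H(\mathbf D)$ is bipartite. The set $S$ is the intersection of $Y_r$ with a union of at most three *sides*, where a side is one class of the bipartition of a component.
- **Type II.** The layering is wide. For some $j<k$, put $\mathcal A=\{U\in\mathcal L_j:X\setminus U\subseteq Y_0\}$. The set $S$ is the intersection of $Y_r$ with the union of those spanning components that meet $X\setminus U$ for *every* $U\in\mathcal A$.

Each pair $(\mathbf D,j)$ gives only one proposal of Type II. Hence the number of proposals is bounded by a fixed polynomial in $m$, whatever the lengths of the earlier lists.

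Let $\mathcal L_k$ consist of the proposals $U'$ for which there are $j<k$, a set $U\in\mathcal L_j$, and a link from $U$ to $U'$ of size at least $k-j+1$.

**Lemma 6.** *The family $\mathcal L_k$ is a $k$-list.*

*Proof.* For (α), glue the link to the witness of $U$ using Lemma 4.

For (β), let $h$ have size $k$ and a top block $M$. Write $h=f*g$ as in Lemma 5, let $\mathbf D$ be the layering of $g$, and put $j=|f|<k$. By (β) for $\mathcal L_j$, some $U\in\mathcal L_j$ contains $X\setminus N$. Thus $X\setminus U$ is a monochromatic subset of $Y_0$. The set $S=Y_r\setminus M_g$ is a block of $g$, and $\mathrm{ub}(X\setminus M)=\mathrm{ub}(D_r\cup S)$. We may assume that $S$ has phase $1$.

We will recolour $H(\mathbf D)$, without decreasing the size, so that

- $X\setminus\tilde U$ is a monochromatic subset of $Y_0$ for some $\tilde U\in\mathcal L_j$; and
- the elements of phase $1$ in $Y_r$ form a set $S'\subseteq S$ for which $U'=\mathrm{ub}(D_r\cup S')$ is a proposal.

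The result is a link from $\tilde U$ to $U'$ of size at least $k-j+1$. Then $U'\in\mathcal L_k$ and $U'\supseteq\mathrm{ub}(X\setminus M)$, as required. We take $\tilde U=U$ except in Case 3.

Consider a family of plain components of phase $1$ that meet $Y_r$ and avoid $Y_0$. To *prune* it, keep a member that reaches the lowest layer and flip the others. No layer loses a phase, $Y_0$ is unchanged, and $S$ can only shrink.

*Case 1: $\mathbf D$ is not wide.* Let $s$ be the largest index for which $\mathbf D[s,r]$ is not wide. Then $\mathbf D[s+1,r]$ is wide, so $\mathbf D[s,r]$ is short. Among the components of $H(\mathbf D[s,r])$ that meet $Y_r$, at most two meet $D_s$. The others avoid $D_s$, so they are components of $H(\mathbf D)$. They are plain by Lemma 2 applied to $\mathbf D[s+1,r]$. Prune those of phase $1$. What remains of $S$ comes from at most three sides of $H(\mathbf D[s,r])$, which gives a proposal of Type I.

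In the remaining cases $\mathbf D$ is wide, so all components are plain. Let $\mathcal K$ be the family of spanning components of phase $1$. Define $\mathcal A$ as in Type II, and note that $U\in\mathcal A$.

*Case 2: $\mathcal K=\emptyset$.* The components meeting $S$ avoid $Y_0$. Pruning them gives a proposal of Type I.

*Case 3: some $K\in\mathcal K$ avoids $X\setminus\tilde U$ for some $\tilde U\in\mathcal A$.* Give $K$ phase $1$ and every other component phase $0$. There is a second spanning component, so every layer now has both phases. The set $X\setminus\tilde U\subseteq Y_0$ has phase $0$, and $S'=K\cap Y_r\subseteq S$ gives a proposal of Type I.

*Case 4: $\mathcal K\ne\emptyset$, and every $K\in\mathcal K$ meets $X\setminus\tilde U$ for every $\tilde U\in\mathcal A$.* The monochromatic set $X\setminus U\subseteq Y_0$ then has phase $1$. So every spanning component that meets it belongs to $\mathcal K$. It follows that $\mathcal K$ is exactly the family of components used in Type II. Flip all non-spanning components that meet $S$. They avoid $Y_0$, and every layer retains phase $1$ through $\mathcal K$. We obtain the proposal of Type II. ∎

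### 4.4 Completing the Algorithm

*Proof of Theorem 2.* For (a), treat each summand separately; one-element summands are trivial. Compute $\mathcal L_1,\dots,\mathcal L_m$. The lists have polynomial length, so this takes polynomially many link computations. By (α) and (β), any witness from the last nonempty list is optimal.

For (b), extend $X$ to a poset $X^+$ by adding an antichain $Z=\{z_0,\dots,z_\ell\}$ of maximal elements, where $x<z_i$ exactly when $x\in X\setminus Q_i$. This relation is transitive because each $Q_i$ is an up-set. The set $Z$ and all sets $Q_i$ lie in one summand of $X^+$. The other summands are unconstrained and are handled by (a), so assume that $X^+$ is indecomposable.

A feasible double chain of $X$ of size $k$ extends to a double chain $h$ of $X^+$ of size $k+2$: give each $z_i$ the colour opposite to that of $Q_i$, and add the two colour classes of $Z$ as top blocks $L_p\ni z_1$ and $R_q\ni z_0$. The up-set $Q_0$ meets $L_{p-1}$, so $L_{p-1}\not<R_q$. Similarly $R_{q-1}\not<L_p$. By Lemma 5(b), we have $h=f*g$ for a layered $g$ whose last cut is $X$.

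Accordingly, compute the lists for $X^+$. For each $j$ and each $U\in\mathcal L_j$, use Lemma 3 to find a largest layered double chain in which the last cut is $X$, the element $z_0$ has colour $1$, the element $z_1$ has colour $0$, and $X^+\setminus U$ is a monochromatic subset of the first cut. Glue it to the witness of $U$. If a feasible solution of size $k$ exists, then by (α) and (β) some result has size at least $k+2$.

Conversely, in every result the two colour classes of $Z$ are blocks. Each $x\in Q_i$ is incomparable with $z_i$ and lies in a different block, so it has the opposite colour. Deleting $Z$ thus leaves a feasible double chain with two fewer blocks. We return the largest one, and report infeasibility if there is no result. ∎

## 5 Small Parties and Prescribed Sides

Both results of this section hold with singleton factions. The first contrasts with the polynomial-time computability of single-peaked width.

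**Theorem 3 (⋆).** *Given a profile and an integer $\sigma$, it is NP-complete to decide whether there is an alignment in which every party has at most $\sigma$ members.*

Our algorithm relies on moving candidates between the two wings, as in Case 3 of Lemma 6. The second result shows that restricting this freedom can make the problem hard.

**Theorem 4 (⋆).** *Given a profile, a candidate $c^\star$, sets $\Lambda_0,\Lambda_1$ of candidates and an integer $k$, it is NP-complete to decide whether there is an alignment with at least $k$ parties in which $\Lambda_0$ lies strictly to the left, and $\Lambda_1$ strictly to the right, of the party of $c^\star$.*

## 6 Discussion

Table 1 compares our results with those known for clone sets.

| Objective | Parties must be clone sets | Arbitrary parties |
|---|---|---|
| Most parties | P (Elkind et al., 2012) | P (Thm. 1) |
| Smallest maximum party size | P (Cornaz et al., 2013) | NP-hard (Thm. 3) |
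| Most parties, some sides prescribed | not considered here | NP-hard (Thm. 4) |

*Table 1: The complexity of finding an alignment of complete strict rankings.*

The degree of the polynomial in Theorem 1 is large, and we have not tried to reduce it. A practical algorithm would allow the number of parties to be measured in real elections. Our reductions use unboundedly many voters, and Theorem 3 needs an unbounded $\sigma$, so the parameterised complexity of both hard problems remains open. It would also be useful to handle truncated ballots, or a few voters who ignore the axis.

## Appendix A: Missing Proofs from Sections 2 and 4

### A.1 The proof of Lemma 1

If (1) fails, then $v$ ranks the worst member of $P_j$ below a member of $P_{j-1}$ and below a member of $P_{j+1}$. So the partition is not an alignment.

Now assume (1). If $P_j\not\succ_v P_{j-1}$ and $j<k$, then $P_j\succ_v P_{j+1}$, and hence $P_{j+1}\not\succ_v P_j$. Induction gives the first implication of the lemma, and the second is symmetric.

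Let $P_j$ contain $v$'s favourite candidate. The two implications give $P_{j-1}\succ_v\dots\succ_v P_1$ and $P_{j+1}\succ_v\dots\succ_v P_k$. By (1), or because one of these sequences is empty, $P_j$ can be put at the head of one of them. List the candidates of the left sequence from worst to best, followed by those of the right sequence from best to worst. This ordering respects the order of the parties, and $v$'s vote is single-peaked on it. ∎

### A.2 The proof of Lemma 3

We begin with an observation.

(†) *Suppose that $\mathbf D[s,t]$ is not wide, and let $\mathbf W$ be a consecutive part of $\mathbf D$ containing it. Then at most two components of $H(\mathbf W)$ meet both $D_s$ and $X\setminus D_t$.*

Indeed, in such a component, a shortest path from $D_s$ to $X\setminus D_t$ has all its inner vertices in $D_t\setminus D_s$. Each of its edges therefore crosses a cut of $\mathbf D[s,t]$. So the component contains a spanning component of $H(\mathbf D[s,t])$, and there are at most two of these.

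**Generating Traces.** For a cut $E$, let $\partial E$ be the set of elements that belong to an incomparable pair crossing $E$. A *trace* at $E$ is a $2$-colouring of $\partial E$ that agrees with $\pi$ and makes every such pair bichromatic.

We generate polynomially many traces as follows. Choose a short layering $\mathbf W$, a cut $E$ of $\mathbf W$, an extension of $\pi$ to at most six further elements, and a colour $\gamma$. In each component of $H(\mathbf W)$ containing a coloured element, extend the colouring to a proper one; discard the choice if this is impossible. Give the remaining elements of $\partial E$ colour $\gamma$ if they lie outside $E$, and colour $1-\gamma$ otherwise. Finally, restrict the colouring to $\partial E$.

**The Generated Traces Suffice.** Suppose that a solution exists, and let $\mathbf D$ be the layering of an optimal one. Call a component of $H(\mathbf D)$ *free* if it is plain and avoids the domain of $\pi$. Take an optimal colouring with the fewest free components of phase $1$.

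Each layer meets at most two free components of phase $1$. Otherwise we would have three intervals of layers with a common point. One of them would lie in the union of the other two, and flipping its component would lose no block.

Fix $1\le t\le r$. Let $s\in\{1,\dots,t\}$ be largest such that $\mathbf D[s,t]$ is not wide, with $s=0$ if there is no such index. Let $s'\in\{t,\dots,r\}$ be smallest such that $\mathbf D[t,s']$ is not wide, with $s'=r+1$ if there is none. Both $\mathbf D[s+1,t]$ and $\mathbf D[t,s'-1]$ are wide, so

$$\mathbf W=\mathbf D[\max(s,1),\min(s',r)]$$

is short.

Consider the components of $H(\mathbf W)$ that meet $\partial D_t$. Each meets both $D_t$ and its complement. By (†), at most two meet $D_s$ and at most two meet $X\setminus D_{s'}$. Any other such component $K$ lies in $D_{s'}\setminus D_s$. Every edge of $H(\mathbf D)$ with an end in this set crosses a cut of $\mathbf W$, so $K$ is a component of $H(\mathbf D)$. A long edge of $K$ would be long in $\mathbf D[s+1,t]$ or in $\mathbf D[t,s'-1]$, contrary to Lemma 2. Hence $K$ is plain and meets $Y_t$.

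Thus, with at most $2+2+2$ exceptions, every component under consideration either meets the domain of $\pi$ or is plain of phase $0$. In the latter case, its elements in $\partial D_t\setminus D_t$ lie in $Y_t$ and have colour $t\bmod2$, while its other elements in $\partial D_t$ have the opposite colour. Choose $\gamma=t\bmod 2$ and one correctly coloured element from each exception. This generates the restriction of our colouring to $\partial D_t$.

**Combining Traces.** Form an acyclic digraph whose nodes are the generated pairs $(E,\tau)$ of a cut and a trace. Add an arc from $(E,\tau)$ to $(E',\tau')$ if $E\subsetneq E'$ and the traces agree on $\partial E\cap\partial E'$.

For cuts $E\subseteq E'$, the definition of $\partial$ gives

$$\partial E\setminus E'\subseteq\partial E'\qquad\text{and}\qquad \partial E'\cap E\subseteq\partial E.$$

Hence, along a path, the cuts whose traces colour a given element are consecutive, and if there are any, one of them bounds the element's layer. So the traces on a path are consistent, and the colours they impose on a layer are determined by the traces bounding it. Elements coloured by no trace are isolated in the graph of the layering, and can be coloured freely subject to $\pi$.

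Weight each arc by the largest number of colours that $E'\setminus E$ can receive subject to $\tau$, $\tau'$ and $\pi$. In the same way, give nodes at $D$ a starting weight for the layer $D$, and nodes at $D'$ a final weight for the layer $X\setminus D'$. Every path from a node at $D$ to a node at $D'$ yields a solution whose size is the weight of the path. We have shown that an optimal solution arises from such a path, so a heaviest path solves the problem. ∎

### A.3 The proof of Lemma 5

Since $X$ is indecomposable and $|h|\ge2$, both colours occur. Put $L_0=R_0=L_{p+1}=R_{q+1}=\emptyset$. We write $L_{\le i}$ for $L_1\cup\dots\cup L_i$, and similarly for other ranges.

**Crossed Pairs Give Cuts.** Let $(i,j)$ be crossed. Choose $x\in L_i$ and $z\in R_{j+1}$ with $x\not<z$. We may take $z$ minimal in $R_{j+1}$, since lowering $z$ preserves $x\not<z$. Likewise choose $x'\in R_j$ and a minimal element $z'$ of $L_{i+1}$ with $x'\not<z'$.

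Every element of $L_{\le i}\cup R_{\le j}$ lies below $z$ or $z'$. An element of $L_{>i}$ lies above $x$, and hence not below $z$. It does not lie below $z'$ either, by minimality. The same reasoning applies to $R_{>j}$. So $L_{\le i}\cup R_{\le j}$ is a cut.

**Finding the Glued Block.** Start at $(p,q)$. If $(p-1,q-1)$ is not crossed, stop. Otherwise move there, and then keep moving from the current pair $(i,j)$ to a crossed pair among $(i-1,j)$, $(i,j-1)$ and $(i-1,j-1)$ for as long as possible. Let $(i,j)$ be the final pair. We claim that

$$L_{i-1}<R_{j+1}\qquad\text{and}\qquad R_{j-1}<L_{i+1}.\tag{5}$$

This is vacuous if $(i,j)=(p,q)$. Otherwise $(i,j)$ is crossed, so $R_j\not<L_{i+1}$, and hence $R_j\not<L_i$. If $L_{i-1}\not<R_{j+1}$, then $(i-1,j)$ would be crossed, a contradiction. The second relation is symmetric.

As $(i-1,j-1)$ is not crossed, we have $R_{j-1}<L_i$ or $L_{i-1}<R_j$. By symmetry, assume the former. Together with (5), this shows that

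$$A=L_{<i}\cup R_{<j}\qquad\text{and}\qquad B=L_{\ge i}\cup R_{>j}$$

satisfy $A<B$.

Let $f$ consist of the blocks in $A$ and the top block $R_j\cup B$ of colour $1$. Let $g$ consist of the blocks in $B$ and the bottom block $N=A\cup R_j$ of colour $1$. Both are double chains because $A<B$. We have $h=f*g$ and $|g|\ge2$.

The cuts of the visited crossed pairs form a layering with $Y_0=N\cup L_i$. Each layer is the union of at most one block of $g$ of each colour, so $g$ is layered.

If $(p-1,q-1)$ is crossed, then $r\ge1$ and the blocks of $Y_r$ are $L_p$ and $R_q$. This proves (b), and (a) holds with $M_g=M$. Otherwise $r=0$, and the blocks of $g$ are $N$ and $B=L_p$. For $M=L_p$, take $M_g=L_p$. For $M=R_q$, take $M_g=N$, noting that $\mathrm{ub}(A\cup B)=\mathrm{ub}(B)$. ∎

## Appendix B: Missing Proofs from Section 5

Both problems are in NP by Lemma 1. The two reductions share a construction.

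Let $\Gamma$ be a graph whose vertices are arranged in numbered *levels*, with edges only between consecutive levels. Put $x<y$ if $y$ is at least two levels above $x$, or is one level above $x$ and not adjacent to it. This is a partial order in which every level is an antichain.

The candidates are the vertices. For each vertex $b$, create a voter whose ranking is a linear extension of $<$, with larger elements preferred, that places exactly the elements $a<b$ below $b$. All voters then prefer $y$ to $x$ if and only if $x<y$, so every double chain gives an alignment. The voter created for $b$ ensures the following.

(‡) *In every alignment, all candidates $a$ outside the party of $b$ with $a\not<b$ lie on the same side of that party.*

### B.1 The proof of Theorem 3

We reduce from POSITIVE 2-IN-4-SAT. Each clause is a quadruple of variables, possibly with repetitions, and exactly two of its four entries must be true. This problem is NP-complete by Schaefer's (1978) dichotomy theorem.

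Take an instance with $n$ variables and at least two clauses, and add $n$ unused variables. Create a level for each clause. On level $i$, each variable $x$ has a *cell* $(x,i)$ of $3+\mu(x,i)$ vertices, where $\mu(x,i)$ counts the occurrences of $x$ in clause $i$. Join every vertex of $(x,i)$ to every vertex of $(x,i+1)$. Each level has $6n+4$ vertices, and we set $\sigma=3n+2$.

Given a satisfying assignment, set the unused variables so that exactly $n$ variables are true. Colour the cell $(x,i)$ by the value of $x$ plus $i$, modulo $2$. The colour classes of the levels form a double chain whose blocks all have size $\sigma$.

Conversely, take an alignment with parties of size at most $\sigma$. By (‡), an antichain cannot meet three parties. Hence each level is the union of two parties of size $\sigma$.

Let $A,B$ be the parties of level $i$, and $A',B'$ those of level $i+1$. No vertex on these levels lies below a vertex of $A\cup B$. By (‡), $A$ and $B$ are the two outermost of the four parties, so after renaming the order is $A,A',B',B$. Applying (‡) to the members of $A'$, which are incomparable with those of $B'$, gives $A<A'$. Similarly $B<B'$.

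Therefore, if $(x,i)$ meets $A$, then $(x,i+1)\subseteq B'$, and in turn $(x,i)\subseteq A$. The same holds for $B$ and $A'$. So no cell is split, and all levels induce the same bipartition of the variables. If $T$ is one of its parts, then for every $i$,

$$3|T|+\sum_{x\in T}\mu(x,i)=3n+2.$$

The sum lies between $0$ and $4$ and is congruent to $2$ modulo $3$, so it equals $2$. Making exactly the variables in $T$ true satisfies the instance. ∎

### B.2 The proof of Theorem 4

We reduce from 3-SAT. Take a formula with $n$ variables.

**Construction.** Create a *wire* for every literal, a wire $y_K$ for every clause $K$, and two constant wires $\mathbf 0$ and $\mathbf 1$. The value $1$ on a literal's wire will mean that the literal is false. Form a list of *tests*, starting with

$$(x=\mathbf 1)\vee(\bar x=\mathbf 1)$$

for each variable $x$. Then, for each clause $K$ with literals $\ell_1,\ell_2,\ell_3$, append

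$$(y_K=\ell_1)\vee(\ell_2=\mathbf 0)\qquad\text{followed by}\qquad(y_K=\mathbf 0)\vee(\ell_3=\mathbf 0).$$

Let $t$ be the number of tests. The graph $\Gamma$ has levels $0,\dots,2t$. Each wire has a copy on every level, and consecutive copies are adjacent. For the $i$-th test $(a=b)\vee(c=d)$, add three vertices:

- $e_i^-$ on level $2i-2$, adjacent to the copies of $a$ and $b$ on level $2i-1$;
- $e_i$ on level $2i-1$, adjacent to the copy of $\mathbf 0$ on level $2i-2$ and the copy of $\mathbf 1$ on level $2i$;
- $e_i^+$ on level $2i$, adjacent to the copies of $c$ and $d$ on level $2i-1$.

Build the profile as above, and add a candidate $c^\star$ at the top of every vote. Put the copy of the constant $\gamma$ on level $i$ into $\Lambda_{(\gamma+i)\bmod2}$. Set $k=3t+3$.

**Counting the Parties.** Every level meets both $\Lambda_0$ and $\Lambda_1$. By (‡), the candidate $c^\star$ is therefore alone in its party in every alignment that respects the prescribed sides. By Lemma 1, the parties on either side form a chain increasing towards $c^\star$. So these alignments are exactly those obtained by inserting $\{c^\star\}$ in the middle of a double chain in which each $\Lambda_\gamma$ has colour $\gamma$.

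Fix a colouring that gives $\Lambda_\gamma$ colour $\gamma$. Let the *phase* of a vertex be its colour plus its level, modulo $2$, so that the constant $\gamma$ has phase $\gamma$ throughout. An edge is *rising* if its lower end has phase $0$ and its upper end has phase $1$, and *falling* in the reverse case. These are exactly the monochromatic edges. In the *gap* between two consecutive levels, rising edges have one colour and falling edges have the other. Let the *cost* be the number of gaps with a rising edge plus the number of gaps with a falling edge.

Each level has two nonempty colour classes, and each class must lie within one block. The largest double chain with this colouring merges two classes of the same colour on consecutive levels exactly when an edge joins them. Its size is $2(2t+1)$ minus the cost. Hence $k$ parties are possible if and only if some such colouring has cost at most $t$.

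**Correctness.** Suppose that the cost is at most $t$. Because of $e_i$, one of the two gaps next to level $2i-1$ has a rising edge, for every $i$. So no edge is falling, and for every $i$ one of these two gaps has no rising edge. Consequently, phases never decrease along a wire, and $e_i^-$ or $e_i^+$ forces the $i$-th test to hold for the phases on level $2i-1$.

On level $2n$, at most one literal of each variable has phase $0$. Choose an assignment that makes all these literals true. If all literals of a clause $K$ had phase $1$ on that level, they would keep it. The first test of $K$ would then force $y_K$ to have phase $1$, and the second test would fail. So the assignment satisfies the formula.

Conversely, take a satisfying assignment. Give each wire the same phase on all levels: $0$ for true literals, $1$ for false ones, and the smaller of the phases of $\ell_1$ and $\ell_2$ for $y_K$. All tests hold. For the $i$-th test $(a=b)\vee(c=d)$, give $(e_i^-,e_i,e_i^+)$ the phases $(a,0,1)$ if $a=b$, and $(0,1,c)$ otherwise. No edge is falling, and exactly one gap per test has a rising edge. The cost is therefore $t$. ∎
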